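# ONE-STEP NEAR-OPTIMALITY FOR ARBITRARY DATA: THE WORST-CASE PRICE OF ITERATIVE DENOISING IN ANOMALY LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion anomaly detectors often work best with one denoising step. A recent explanation treats Gaussian mixtures and assumes that the anomaly never changes the posterior over components. We study the question for every data distribution of finite variance, in every dimension. We use the exact denoiser and measure how accurately the residual map recovers an additive anomaly. Suppose that the anomaly is sub-Gaussian and that the detector injects a fixed fraction $\rho<1$ of the nominal noise, possibly none. Then one step is minimax optimal among all estimators, up to constant factors in the error and in the anomaly amplitude. For $K$ Euler (DDIM) steps through noise levels $s_0>\dots>s_K=0$, the worst-case ratio to the same benchmark is $\exp(\Theta(H))$, where $H=\sum_k(1-s_{k+1}/s_k)$. This is $K^{\Theta(1)}$ for uniform grids and $e^{\Theta(K)}$ for geometric grids. The lower bound uses high-dimensional examples and also holds with full noise injection. On normal inputs without injected noise, the worst-case ratio is only $\Theta(H)$. For anomalies that are not sub-Gaussian, we bound the additional error by a rate–distortion quantity, and show that this term is nearly tight for one step without injected noise.

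## 1 INTRODUCTION

Reconstruction-based anomaly detection (AD) repairs a test sample with a model of normal data and flags the pixels that changed. The method fails when the anomaly influences the repair, either by surviving it or by pulling the reconstruction toward a different normal sample. This influence is called *anomaly leakage*.

Anonymous (2026) observed, across many datasets and designs, that a diffusion model often detects best when it repairs in one step. They proved a corresponding AUROC inequality for isotropic Gaussian mixtures. Their proof assumes that the anomaly leaves all mixture responsibilities unchanged and that the correct component mean is recovered exactly. These assumptions make the response to the anomaly linear. In particular, they exclude the possibility that an anomaly misleads the model about which normal sample it is looking at. We therefore ask: *for arbitrary normal data, how good is one step, and how much can iteration lose?*

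We answer in the minimax sense, for the exact denoiser and squared error. Our contributions are:

- **One step is near-optimal on every distribution.** Without injected noise, its error on sub-Gaussian anomalies is at most six times the minimax error at four times the amplitude. Similar bounds hold at every injection level below the nominal one.
- **The worst-case price of iteration is exponential in the depth of the schedule.** For these injection levels, we prove upper and lower bounds for every Euler schedule that match up to the constant in the exponent.
- **Leakage is controlled by compressibility.** For an arbitrary anomaly, the additional error of one step is bounded by the part of the anomaly's energy that can be described with little information.

We do not claim that one step has the larger AUROC on every individual problem.

## 2 PRELIMINARIES AND PROBLEM SETUP

### 2.1 Problem Statement

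**Problem setting.** A normal sample is $X\sim Q$ in $\mathbb R^d$, and its anomalous counterpart is $X+a$. The random vector $a$ may depend on $X$. All random vectors and laws have finite second moments. We write $|\cdot|$ for the Euclidean norm, $\|V\|=(\mathbb E|V|^2)^{1/2}$, and $I$ for mutual information in nats. The vector $Z$ is standard Gaussian and independent of $(X,a)$.

**Sub-Gaussian anomalies.** We call $a$ *$\delta$-sub-Gaussian* if

$$\mathbb E[e^{\langle\theta,a\rangle}\mid X]\le e^{\delta^2|\theta|^2/2}\qquad\text{for all }\theta\in\mathbb R^d .$$

Independent random signs of amplitude $\delta$ on any region are an example, and their energy can reach $\delta^2d$.

A second example is a local defect of norm $A$, with a random sign, placed uniformly at one of $n\ge2$ disjoint locations. Its moment generating function is at most $1+(\cosh(A|\theta|)-1)/n$. Comparing Taylor coefficients, using $(\log n)^k\le n\,k!$, shows that $\delta=A/\sqrt{\log n}$ works.

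### 2.2 Diffusion Models for Reconstruction

**Optimal denoisers.** For a law $\mu$ and a noise level $s>0$, define

$$\pi^\mu_s(dx'\mid y)\propto e^{-|y-x'|^2/2s^2}\mu(dx'),\qquad D^\mu_s(y)=\int x'\,\pi_s^\mu(dx'\mid y).$$

We omit the superscript when $\mu=Q$. The denoising loss $\operatorname{mmse}(s)=\mathbb E|D_s(X+sZ)-X|^2$ is nondecreasing in $s$ and is at most $\operatorname{Var}(Q):=\mathbb E|X-\mathbb EX|^2$.

**Schedules.** In flow matching, put $s=t/(1-t)$ and $y=x_t/(1-t)$. The optimal velocity is $(x_t-D_s(y))/t$. Euler's method on a schedule $\Pi=(\sigma=s_0>\dots>s_K=0)$ then becomes the DDIM recursion (Song et al., 2021)

$$y_{k+1}=(1-h_k)y_k+h_kD_{s_k}(y_k),\qquad h_k=1-s_{k+1}/s_k. \tag{1}$$

The *depth* of $\Pi$ is $H=\sum_{k<K}h_k$. It equals $1$ for one step and strictly increases whenever a node is inserted.

For the uniform grid $t_k=\tau(1-k/K)$, we have $0\le h_k-1/(K-k)\le\sigma/K$. Hence $H=\log K+O(1)$ at fixed $\tau<1$. For the geometric grid $s_k=\theta^k\sigma$, $k<K$, we have $H=1+(K-1)(1-\theta)$.

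**Localization risk.** We start (1) at

$$y_0=X+a+\rho\sigma Z,\qquad \rho\in[0,1],$$

and define $\mathcal R_\Pi=\mathbb E|y_K-X|^2$. We write $\mathcal R_1$ for the one-step risk. The residual map is $X+a-y_K$, so $\mathcal R_\Pi$ is exactly its mean squared error as an estimate of $a$.

The detector of Anonymous (2026) uses $\rho=1$. The choice $\rho=0$ passes the test sample directly to the denoiser.

## 3 FINDINGS: THE PRICE OF ITERATION

Given an anomaly scale $\delta>0$ and $\rho\in[0,1)$, we use the tuning

$$\kappa=1-\rho^2,\qquad \sigma=2\delta/\sqrt\kappa,\qquad M=\operatorname{mmse}(4\delta/\kappa). \tag{2}$$

Gaussian noise is itself a sub-Gaussian anomaly. Thus no estimator has worst-case risk below $M$ over $(4\delta/\kappa)$-sub-Gaussian anomalies. Define

$$\operatorname{Price}(\Pi)=\sup \mathcal R_\Pi/M,$$

where the supremum is over all dimensions, all $Q$ other than point masses, and all $\delta$-sub-Gaussian anomalies.

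**Theorem 3.1 (Price of a schedule).** *For every $\rho\in[0,1)$ there is $c=c(\rho)>0$ such that, under (2), every schedule satisfies*

$$c\,e^{cH}\ \le\ \operatorname{Price}(\Pi)\ \le\ \frac{10}{\kappa}\,e^{8(H-1)/\kappa}.$$

**Finding 1: Bounded depth is necessary and sufficient.** A family of schedules has bounded price exactly when its depths are bounded. One step has the smallest depth.

**Finding 2: The anomaly drives the amplification.** If $a=0$ and $\rho=0$, the worst-case ratio is linear in $H$ (Theorem 4.5). A random-sign anomaly makes it exponential.

| Schedule | Depth $H$ | Worst ratio for $a=0$, $\rho=0$ | Price |
|---|---|---|---|
| One step | $1$ | $\Theta(1)$ | $\Theta(1)$ |
| Uniform, fixed $\tau$ | $\log K+O(1)$ | $\Theta(\log K)$ | $K^{\Theta(1)}$ |
| Geometric, fixed $\theta$ | $\Theta(K)$ | $\Theta(K)$ | $e^{\Theta(K)}$ |

## 4 UNDERSTANDING THE PRICE OF ITERATION

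### 4.1 One Step on Arbitrary Anomalies

We first identify the property of an anomaly that allows it to leak.

**Definition 4.1 (Compressible energy).** Let

$$\mathcal C_\delta(a\mid X)=\sup_V\big\{2\,\mathbb E\langle a,V\rangle-\mathbb E|V|^2-2\delta^2I(a;V\mid X)\big\},$$

where $V$ ranges over random vectors jointly distributed with $(X,a)$. We write $\mathcal C_\delta(a)$ for the version without conditioning.

The first two terms equal $\mathbb E|a|^2-\mathbb E|a-V|^2$. So $\mathcal C_\delta$ is the energy that a description of $a$ can explain, after a charge of $2\delta^2$ per nat. It lies between $0$ and $\mathbb E|a|^2$, and it vanishes for $\delta$-sub-Gaussian anomalies (§A.1).

**Theorem 4.2 (Distribution-free leakage bound).** *Assume (2). Let $a$ be any anomaly, and let $b$ be any further perturbation, which may depend on $(X,a,Z)$. Then*

$$\|D_\sigma(X+a+\rho\sigma Z+b)-X\|\le S+\frac4\kappa\|b\|,\qquad S^2:=\frac{10}{\kappa}M+\frac{12}{\kappa^2}\,\mathcal C_\delta(a\mid X).$$

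*In particular $\mathcal R_1\le S^2$. If $a$ is $\delta$-sub-Gaussian, then $\mathcal R_1\le6M/\kappa$.*

**Remarks.** The proof is in §A.2. The bound involves neither the dimension nor a Lipschitz constant of the denoiser. The anomaly is free to change the posterior, and its total energy does not appear. The next result shows that its compressible energy must appear.

**Proposition 4.3 (Compressible anomalies leak).** *Let $\rho=0$ and $\sigma>0$. For every law of $a$ there is a $Q$ with $\operatorname{Var}(Q)\le\sigma^2$ such that, with $a$ independent of $X$,*

$$\mathcal R_1\ge\tfrac14\,\mathcal C_\sigma(a)-2\sigma^2\log\big(2+4\,\mathbb E|a|^2/\sigma^2\big).$$

**Remarks.** The proof is in §A.3. For all such $Q$, Theorem 4.2 gives $\mathcal R_1\le12\,\mathcal C_{\sigma/2}(a)+10\sigma^2$. The bounds match up to constants in the error and scale, and an additive logarithmic term.

### 4.2 Comparison with All Estimators

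Let $\mathcal R^\star(\delta)$ be the minimax risk of estimating $X$ from $X+a$, for known $Q$, over $\delta$-sub-Gaussian anomalies. For $\rho=0$ and every $Q$, Theorem 4.2 gives

$$\operatorname{mmse}(\delta)\le\mathcal R^\star(\delta)\le\sup_a\mathcal R_1\le6\operatorname{mmse}(4\delta)\le6\,\mathcal R^\star(4\delta).$$

One might hope to do much better by learning the anomaly law, as synthetic-anomaly training attempts. For smooth laws the possible gain is limited.

**Proposition 4.4 (Oracle lower bound).** *Let $a$ be independent of $X$. Suppose that $\mathrm{KL}(\operatorname{law}(a+w)\,\|\operatorname{law}(a))\le|w|^2/2\delta_0^2$ for all $w$. Then every estimator $\hat X$ based on $X+a$ satisfies*

$$\mathbb E|\hat X-X|^2\ge\tfrac12\operatorname{mmse}(\delta_0/4).$$

**Remarks.** The proof is in §A.4. Suppose that $a$ is also $\delta$-sub-Gaussian and $\rho=0$. Then $\mathcal R_1$ is at most twelve times the risk of the Bayes oracle that knows both laws and faces the anomaly $(16\delta/\delta_0)a$. Both hypotheses hold for centered densities $e^{-U}$ whose Hessian $\nabla^2U$ has eigenvalues in $[\delta^{-2},\delta_0^{-2}]$.

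### 4.3 Iteration on Normal Samples

**Theorem 4.5 (Linear price on normal samples).** *For every $Q$, every schedule and every starting point $y_0$,*

$$|y_K-y_0|^2\le2H\int|x'-y_0|^2\,\pi_\sigma(dx'\mid y_0). \tag{3}$$

*For $a=0$ and $\rho=0$, this gives $\mathcal R_\Pi\le8H\operatorname{mmse}(2\sigma)$. Conversely, for $a=0$ and every $\rho<1$,*

$$\sup_{d,Q}\ \mathcal R_\Pi/\operatorname{Var}(Q)\ge(1-\rho^2)H/3 .$$

**Remarks.** The upper bounds are proved in §A.5 and the lower bound in §A.7. In the lower bound, each step moves the sample toward a component of smaller variance.

### 4.4 Iteration on Anomalous Samples

**Theorem 4.6 (Amplification is at most exponential).** *Under (2), every $Q$, anomaly and schedule satisfy $\mathcal R_\Pi\le S^2e^{8(H-1)/\kappa}$.*

The proof is in §A.5. For the converse, define the *pixel AUROC* of an image as the fraction of pairs $(i,i')$ with $a_i\ne0=a_{i'}$ in which pixel $i$ has the larger absolute residual.

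**Theorem 4.7 (Exponential amplification occurs).** *Fix $\rho\in[0,1]$ and $\eta>0$. There are $c_1,H_\ast>0$, depending only on $(\rho,\eta)$, with the following property. For every $\sigma>0$ and every schedule of depth $H\ge H_\ast$, there are a dimension $d$, a finitely supported $Q$ and an anomaly independent of $X$ such that*

$$\mathcal R_\Pi\ge e^{c_1H}\operatorname{Var}(Q).$$

*The anomaly consists of independent signs $\pm\eta\sigma$ on a fixed set of pixels. On the same instance, the expected pixel AUROC is at least $0.99$ for one step and at most $0.01$ for $\Pi$.*

*Proof sketch (the full proof is in §A.6–A.7).* The normal law is a chain of components. Each has a brightness and a sparse texture, and later components are brighter and have finer textures. At step $k$, the state retains a copy of the anomaly with amplitude $\eta s_k$. A texture gains likelihood by aligning with this copy, but the gain saturates when its amplitude is large relative to $s_k$. As $s_k$ falls, the posterior therefore moves along the chain. The state follows it, which brings still brighter components within reach. □

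**Remarks.** The comparison is with $\operatorname{Var}(Q)$, the risk of ignoring the input. Enlarging the noise level in the benchmark $M$ therefore cannot remove the loss.

*Proof of Theorem 3.1.* The upper bound is Theorem 4.6 with $\mathcal C_\delta=0$. Since $M\le\operatorname{Var}(Q)$, Theorem 4.7 with $\eta=\sqrt\kappa/2$ gives $\operatorname{Price}(\Pi)\ge e^{c_1H}$ for $H\ge H_\ast$. Theorem 4.5 gives $\operatorname{Price}(\Pi)\ge\kappa/3$ for all $H$. Take $c=\min\{c_1,\kappa e^{-c_1H_\ast}/3\}$. □

## 5 PUTTING THE BOUNDS INTO PRACTICE

**Detection guarantees.** Assume (2). If $|a|\ge A$ almost surely, the norm of the one-step residual has image-level AUROC at least $1-8S^2/A^2$. Indeed, a misranked pair requires one of the two reconstruction errors to be at least $A/2$, and Markov's inequality applies to each. Similarly, suppose that every nonzero $|a_i|$ is at least $A_0$. Thresholding the absolute residual at $A_0/2$ then mislabels at most $4S^2/A_0^2$ pixels in expectation.

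**The memorization regime.** Theorem 4.2 holds for $D^\mu_\sigma$ with any $\mu$, including the empirical law of a training set. One replaces $M$ by

$$M^\mu=\max\Big\{\sup_{\sigma\le s\le4\delta/\kappa}\mathbb E|D_s^\mu(X+sZ)-X|^2,\ \ \sigma^2\,\mathbb E\operatorname{div}D_\sigma^\mu(X+\sigma Z)\Big\}. \tag{4}$$

This quantity uses only held-out normal samples and Gaussian noise. The proof in §A.2 covers this case. It does not cover networks that are not posterior means.

**Stochastic sampling.** The exact reverse SDE returns a draw from $\pi_\sigma(\cdot\mid y_0)$. Its risk exceeds $\mathcal R_1$ by the mean posterior variance, and §A.2 shows that it is still at most $S^2$ under (2). Our lower bounds concern the deterministic recursion (1).

**Full noise injection.** The condition $\rho<1$ in Theorem 4.2 is necessary. Take $\rho=1$, let $Q$ put mass $1-w$ at the origin and mass $w$ on $\mathcal N(0,\delta^2\mathrm{Id})$, and let $a\sim\mathcal N(0,\delta^2\mathrm{Id})$ be independent of $X$. As $d\to\infty$, the posterior selects the Gaussian component when $X=0$. Hence $\mathcal R_1\ge(1-w-o(1))\,d\delta^4/(\delta^2+\sigma^2)$, whereas $\operatorname{Var}(Q)=wd\delta^2$ and $w$ can be arbitrarily small.

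A different guarantee holds for $\rho=1$, on average over noise levels. It follows from an identity of Verdú (2010), as shown in §A.8.

**Proposition 5.1 (Full injection).** *Let $Y_s=X+a+sZ$ and $\sigma,\delta>0$. Averaged over $s^{-2}$ uniform in $(0,\sigma^{-2}]$,*

$$\mathbb E|D_s(Y_s)-X|^2-\inf_f\mathbb E|f(Y_s)-X|^2\ \le\ 4\,\mathcal C_\delta(a\mid X)+2\frac{\delta^2}{\sigma^2}\,\mathbb E|a|^2 .$$

The infimum includes every solver and every number of steps applied to the same noisy input.

## 6 RELATED WORK

**Leakage in diffusion-based AD.** The closest work is Anonymous (2026), discussed in §1. Zhang (2026) derives an exact recursion for leakage in terms of a retention coefficient measured along the trajectory, and attributes most of the observed growth to exposure bias. That analysis does not bound the retention from the data distribution. Reconstruction from a test input without added noise is already used by Kascenas et al. (2022) and Beizaee et al. (2025).

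**Denoising with a misspecified noise model.** The map $D_\sigma^\mu$ is an exponential-weights estimator (Leung & Barron, 2006). Lemma A.2 uses the PAC-Bayes localization method of Catoni (2007). Its sub-Gaussian case is close to the local bounds of Mourtada et al. (2023), who treat exponential weights under Gaussian noise and Q-aggregation under independent sub-Gaussian noise. We allow arbitrary dependent anomalies and a further adversarial perturbation, and we express the bound through the Gaussian denoising loss. The adversarial term is what permits the analysis of iteration. Robustness of procedures designed for Gaussian noise is also known for random codebooks (Lapidoth, 1996) and subspace models (Krainovic et al., 2023).

**Information and estimation.** We use the I-MMSE formula (Guo et al., 2005), its mismatched version (Verdú, 2010), and information bounds of Haussler & Opper (1997) and Russo & Zou (2016). Zadik (2026) relates the MMSE to rate–distortion quantities after integration over noise levels. Our main comparisons are at a single scale.

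## 7 CONCLUSION

With an exact denoiser and less than nominal noise injection, one step removes sub-Gaussian anomalies near-optimally from every normal distribution of finite variance. The worst-case price of deterministic iteration is exponential in the depth of the schedule. The sharp exponent remains open, as does the smallest dimension in which the amplification appears.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. It reports no experiments.

## A PROOFS

### A.1 Basic Tools

We use two standard facts.

- **(G)** $\int\phi\,d\nu-\mathrm{KL}(\nu\|\mu)\le\log\int e^\phi d\mu$, with equality for $\nu\propto e^\phi\mu$.
- **(T)** If $\nu\propto e^{-\phi}\mu$, then $\int\phi\,d\nu\le\int\phi\,d\mu$.

By (T), $\int|x'-y|^2\pi^\mu_s(dx'\mid y)\le\int|x'-y|^2\mu(dx')$. This makes the posterior second moments below integrable, and justifies differentiation and Gaussian integration by parts.

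Let $\xi$ be $\delta$-sub-Gaussian. Conditionally on $X$, apply (G) to the joint and product laws of $(\xi,V)$, with $\phi=\langle\xi,V\rangle-\delta^2|V|^2/2$. This gives

$$\mathbb E\langle\xi,V\rangle\le\tfrac12\delta^2\,\mathbb E|V|^2+I(\xi;V\mid X). \tag{5}$$

Replacing $V$ by $V/\delta^2$ shows that $\mathcal C_\delta(\xi\mid X)=0$.

In §A.1–A.2, the law $\mu$ need not be the law of $X$. Write $w=x'-X$, and for $\gamma>0$ set

$$N(\gamma)=\mathbb E\log\int e^{-\gamma|w|^2/2}\mu(dx'),\qquad F(\gamma)=\mathbb E\log\int e^{\sqrt\gamma\langle Z,w\rangle-\gamma|w|^2/2}\mu(dx').$$

Both are finite by Jensen's inequality. Let $\mathcal L(s)=\mathbb E|D_s^\mu(X+sZ)-X|^2$. Let $\mathcal V(s)$ be the expected trace of the covariance of $\pi^\mu_s(\cdot\mid X+sZ)$, which equals $s^2\,\mathbb E\operatorname{div}D^\mu_s(X+sZ)$.

**Lemma A.1.** *With $s=\gamma^{-1/2}$,*

$$F'(\gamma)=-\tfrac12\mathcal L(s),\qquad N(\gamma)\le F(\gamma)\le N(\gamma)+\gamma\mathcal V(s).$$

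*Proof.* Let $\bar w=D^\mu_s(X+sZ)-X$. Integration by parts gives $\mathbb E\langle Z,\bar w\rangle=\sqrt\gamma\,\mathcal V(s)$. Hence

$$F'(\gamma)=\frac{\mathbb E\langle Z,\bar w\rangle}{2\sqrt\gamma}-\frac{\mathcal L(s)+\mathcal V(s)}2=-\frac{\mathcal L(s)}2 .$$

Given $X$, the logarithm in $F$ is a convex function $f(Z)$ with gradient $\sqrt\gamma\,\bar w$. Thus $\mathbb Ef(Z)\ge f(0)\ge\mathbb E[f(Z)-\langle Z,\nabla f(Z)\rangle]$. Average over $X$. □

### A.2 Proof of Theorem 4.2

Take $\kappa,\sigma$ as in (2), and put

$$\gamma=\sigma^{-2},\quad\beta=\kappa\gamma/4,\quad\Delta=\sigma^2\big(N(\beta)-N(\gamma)\big),\quad\mathcal C=\mathcal C_\delta(a\mid X).$$

**Lemma A.2.** *Let $u=a+\rho\sigma Z+b$. Given all these variables and $X$, draw $X'\sim\pi^\mu_\sigma(\cdot\mid X+u)$. Put*

$$m=\mathbb E|X'-X|^2,\qquad m_\circ=\mathbb E\int|w|^2\pi_\sigma^\mu(dx'\mid X).$$

*Then $m_\circ\le8\Delta/3$ and*

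$$\frac\kappa4m\le\Delta+\frac{2\mathcal C}\kappa+\|b\|\sqrt m+\big(\sqrt{\mathcal C}+\|b\|\big)\sqrt{m_\circ}. \tag{6}$$

*Proof.* Jensen's inequality gives

$$N(\beta)-N(\gamma)=\mathbb E\log\int e^{(\gamma-\beta)|w|^2/2}\pi^\mu_\sigma(dx'\mid X)\ge\tfrac12(\gamma-\beta)m_\circ.$$

Since $\gamma-\beta\ge3\gamma/4$, the first claim follows.

Let $W=X'-X$ and $G=\log\int e^{\gamma\langle u,w\rangle-\gamma|w|^2/2}\mu(dx')$. We bound $\mathbb EG$ from both sides.

*Upper bound.* The equality case of (G) gives

$$\mathbb EG=\gamma\,\mathbb E\langle u,W\rangle-\tfrac12\gamma m-\mathbb E\,\mathrm{KL}\big(\pi^\mu_\sigma(\cdot\mid X+u)\,\|\,\mu\big).$$

By the chain rule, the last expectation equals

$$I(a,Z,b;W\mid X)+\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X'\mid X)\,\|\,\mu\big).$$

The first term is at least $I(a;W\mid X)+I(Z;W\mid X)$, because $a$ and $Z$ are independent given $X$. By (G), the second is at least $-\beta m/2-N(\beta)$.

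Definition 4.1 with $V=\gamma\delta^2W$, and (5) with $\xi=Z$, give

$$\gamma\,\mathbb E\langle a,W\rangle-I(a;W\mid X)\le\frac{\kappa\gamma m}8+\frac{2\gamma\mathcal C}\kappa,\qquad \gamma\rho\sigma\,\mathbb E\langle Z,W\rangle-I(Z;W\mid X)\le\frac{\rho^2\gamma m}2 .$$

Also $\mathbb E\langle b,W\rangle\le\|b\|\sqrt m$. Adding these bounds,

$$\mathbb EG\le N(\beta)+\gamma\big(-\kappa m/4+2\mathcal C/\kappa+\|b\|\sqrt m\big).$$

*Lower bound.* Let $w_\circ=D^\mu_\sigma(X)-X$, so that $\|w_\circ\|^2\le m_\circ$. Jensen's inequality under $\pi^\mu_\sigma(\cdot\mid X)$ gives $\mathbb EG\ge N(\gamma)+\gamma\,\mathbb E\langle u,w_\circ\rangle$. The $Z$ term has mean zero. Taking $V=\mathbb E[a\mid X]$ in Definition 4.1 shows that $\|\mathbb E[a\mid X]\|^2\le\mathcal C$. Hence

$$\mathbb EG\ge N(\gamma)-\gamma\big(\sqrt{\mathcal C}+\|b\|\big)\sqrt{m_\circ}.$$

Comparing the two bounds proves (6). □

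Lemma A.1 gives

$$\Delta\le\sigma^2\big(F(\beta)-F(\gamma)\big)+\mathcal V(\sigma)\le\tfrac32M^\mu,\qquad\text{so}\qquad m_\circ\le4M^\mu, \tag{7}$$

with $M^\mu$ as in (4). When $\mu=Q$, we have $\mathcal L=\mathcal V=\operatorname{mmse}$ and $M^\mu=M$. We write $M$ in either case.

Insert (7) into (6). Using $2\sqrt{\mathcal CM}\le M+\mathcal C/\kappa$ and $2\sqrt M\le S$, we get

$$m\le S^2+\frac4\kappa\|b\|\big(\sqrt m+S\big).$$

Thus $\sqrt m\le S+4\|b\|/\kappa$. If $\mathcal C=0$ and $b=0$, then (6) gives $m\le6M/\kappa$ directly. Finally, $\mathbb E|D^\mu_\sigma(X+u)-X|^2\le m$ by Jensen's inequality. □

### A.3 Proof of Proposition 4.3

Let $\mathcal C=\mathcal C_\sigma(a)$, and let $J(V)$ be the expression maximized in its definition. The claim is trivial if $\mathcal C\le\sigma^2$. Otherwise choose $V$ with $J(V)\ge\mathcal C-\sigma^2>0$. Positivity implies $\mathbb E|V|^2\le4\,\mathbb E|a|^2$.

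Put $p=(2+4\,\mathbb E|a|^2/\sigma^2)^{-1}$. Let $Q$ be the mixture of the point mass at $0$, with weight $1-p$, and $\operatorname{law}(V)$, with weight $p$. Then $\operatorname{Var}(Q)\le\sigma^2$.

Given $a$, draw $W_1,W_2$ independently from $\pi_\sigma(\cdot\mid a)$. By (G), this kernel maximizes

$$2\,\mathbb E\langle a,W\rangle-\mathbb E|W|^2-2\sigma^2\,\mathbb E\,\mathrm{KL}\big(\operatorname{law}(W\mid a)\,\|\,Q\big).$$

The expected KL divergence is at least $I(a;W_1)$ for $W=W_1$, and at most $I(a;V)+\log(1/p)$ for $W=V$. Therefore

$$J(W_1)\ge\mathcal C-\sigma^2-2\sigma^2\log(1/p).$$

Conditional independence gives $I(a;W_1+W_2)\le2I(a;W_1)$ and $\mathbb E\langle W_1,W_2\rangle=\mathbb E|D_\sigma(a)|^2$. Hence

$$\mathcal C\ge J(W_1+W_2)\ge2J(W_1)-2\,\mathbb E|D_\sigma(a)|^2 .$$

So $\mathbb E|D_\sigma(a)|^2\ge\mathcal C/2-\sigma^2-2\sigma^2\log(1/p)$. The claim follows because $\mathbb P(X=0)\ge1/2$ and $\log(1/p)\ge1/2$. □

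### A.4 Proof of Proposition 4.4

Assume that $B=\mathbb E|\hat X-X|^2$ is finite. We use the estimator's output law as a prior: put $\mu=\operatorname{law}(\hat X)$, $\beta=\delta_0^{-2}$ and $\gamma=4\beta$.

Draw $T\sim\pi^\mu_{\delta_0}(\cdot\mid X)$, independently of $a$. The shift hypothesis gives $I(X;X+a\mid T)\le\beta\,\mathbb E|X-T|^2/2$. By the equality case of (G),

$$I(X;X+a)\le I(X;T)+I(X;X+a\mid T)\le\mathbb E\,\mathrm{KL}\big(\pi^\mu_{\delta_0}(\cdot\mid X)\|\mu\big)+\tfrac\beta2\mathbb E|X-T|^2=-N(\beta).$$

Applying (G) to $\operatorname{law}(\hat X\mid X)$ gives $-N(\gamma)\le I(X;\hat X)+\gamma B/2$. Data processing now yields $N(\beta)-N(\gamma)\le\gamma B/2$.

Apply Lemma A.2 with $\rho=0$, $b=0$, $\sigma=\delta_0/2$ and an independent Gaussian anomaly of standard deviation $\delta_0/4$. Here $\mathcal C=0$ and $\Delta\le B/2$, so $D^\mu_\sigma$ has risk at most $2B$. This risk is at least $\operatorname{mmse}(\delta_0/4)$. □

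### A.5 Upper Bounds for Iteration

*Proof of the upper bounds in Theorem 4.5.* Let $\pi_k=\pi_{s_k}(\cdot\mid y_k)$ have mean $\bar x_k$ and total variance $v_k$. Put $r_k=\bar x_k-y_k$ and $\Phi_k=2v_k+|r_k|^2$.

Fix $k<K-1$, and write $h=h_k$, $\theta=1-h$ and $w=x'-\bar x_k$. Since $y_{k+1}=\bar x_k-\theta r_k$,

$$\frac{d\pi_{k+1}}{d\pi_k}\propto\exp\Big(-\frac{h}{2s_{k+1}^2}\big[(1+\theta)|w|^2+2\theta\langle w,r_k\rangle\big]\Big).$$

With $\zeta=\bar x_{k+1}-\bar x_k$, fact (T) gives

$$v_{k+1}+|\zeta|^2+\frac{2\theta}{1+\theta}\langle\zeta,r_k\rangle\le v_k .$$

Using $r_{k+1}=\zeta+\theta r_k$ and completing the square,

$$\Phi_{k+1}-\Phi_k\le-|\zeta|^2-\frac{2\theta h}{1+\theta}\langle\zeta,r_k\rangle-h(1+\theta)|r_k|^2\le-h|r_k|^2,$$

because $(\theta h/(1+\theta))^2\le\theta h$.

Also $\Phi_{K-1}\ge h_{K-1}|r_{K-1}|^2$. Summing gives $\sum_kh_k|r_k|^2\le\Phi_0\le2(v_0+|r_0|^2)$. Cauchy–Schwarz applied to $y_K-y_0=\sum_kh_kr_k$ proves (3). For $y_0=X$, average (3) and use (7) with $\kappa=1$. □

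*Proof of Theorem 4.6.* By (1),

$$y_k=X+\frac{s_k}\sigma a+\rho s_kZ+b_k,\qquad b_0=0,\qquad b_{k+1}=(1-h_k)b_k+h_k\big(D_{s_k}(y_k)-X\big).$$

For $0<r\le1$ we have $\mathcal C_{r\delta}(ra\mid X)=r^2\mathcal C_\delta(a\mid X)$ and $\operatorname{mmse}(4r\delta/\kappa)\le M$. Theorem 4.2 at level $s_k$ therefore gives

$$\|D_{s_k}(y_k)-X\|\le T_k:=S+4\|b_k\|/\kappa .$$

Hence $\|b_{k+1}\|\le\|b_k\|+h_kT_k$, so $T_{k+1}\le(1+4h_k/\kappa)T_k$. Since $h_{K-1}=1$, we conclude that $\|y_K-X\|\le T_{K-1}\le Se^{4(H-1)/\kappa}$. □

### A.6 A Family of Hard Distributions

Fix a schedule, $\rho\in[0,1]$ and $\eta\ge0$. Fix finitely many components $j=0,1,\dots$, with parameters $m_j\in\mathbb R$, $v_j>0$, $\lambda_j>0$ and weights $q_j>0$ summing to one. Let $L\ge1$, and let $P,n$ be positive integers.

The image has $P$ *background* pixels. Let $\mathbf f$ be the unit vector that is constant and positive on them and zero elsewhere. Component $j$ also owns $n_j=\lceil L^2v_j/\lambda_j^2\rceil$ *blocks* of $n$ pixels. All these sets are disjoint.

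A sample from component $j$ is $Lm_j\mathbf f$ plus the value $\lambda_j$ at one independently and uniformly chosen pixel of each of its blocks. Let $Q$ be the mixture. Then

$$\operatorname{Var}(Q)\le\mathbb E|X-Lm_0\mathbf f|^2\le L^2\bar v+\max_j\lambda_j^2,\qquad\bar v:=\sum_jq_j\big[(m_j-m_0)^2+v_j\big]. \tag{8}$$

Note that $\bar v\to v_0$ as $q_0\to1$.

The anomaly is zero on the background and has independent values $\pm\eta\sigma$ on all block pixels. Define

$$g(t)=1-\rho^2-\frac{2\log\cosh(\eta t)}{t^2},\qquad E_k(j;z)=(z-m_j)^2+v_j\,g(\lambda_j/s_k).$$

Let $z_k=\langle y_k,\mathbf f\rangle/L$, and let $p_{k,j}$ be the posterior weight of component $j$ at step $k$. Then

$$z_{k+1}=(1-h_k)z_k+h_k\sum_jp_{k,j}m_j. \tag{9}$$

**Lemma A.3.** *There is a constant $A$, independent of $L,P,n$, with the following property. For fixed $L,P$, with probability tending to one as $n\to\infty$,*

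$$p_{k,j}\le A\exp\Big(-\frac{L^2}{2s_k^2}\big[E_k(j;z_k)-E_k(j';z_k)\big]\Big)\qquad\text{for all }k,j,j'.$$

*Moreover, the largest block coordinate of each $D_{s_k}(y_k)$ tends to zero in probability. Both statements also hold conditionally on the component of $X$.*

*Proof.* On block pixels put $\xi_i=a_i/\sigma+\rho Z_i$. These variables are i.i.d. and independent of $X$.

By (1), $y_{k,i}=s_k\xi_i+c_{k,i}$, where $c_k$ is a convex combination of $X$ and earlier denoiser outputs. On a block $\mathcal B$ of component $j$, it follows that $c_{k,i}\ge0$ and $\sum_{i\in\mathcal B}c_{k,i}\le\lambda_j$.

With $t=\lambda_j/s_k$, Bayes' rule gives

$$p_{k,j}\propto q_j\,e^{-L^2(z_k-m_j)^2/2s_k^2}\prod_{\mathcal B\text{ of }j}\Big[\frac{e^{-t^2/2}}n\sum_{i\in\mathcal B}e^{t\xi_i}e^{t^2c_{k,i}/\lambda_j}\Big].$$

Convexity gives $\sum_{i\in\mathcal B}(e^{t^2c_{k,i}/\lambda_j}-1)\le e^{t^2}-1$. Removing the factors that involve $c_k$ therefore changes each bracket by at most $e^{t^2}\max_ie^{t\xi_i}/n$. This tends to zero in probability because $e^{t\xi_i}$ is integrable.

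By the law of large numbers, each bracket thus tends to $e^{-t^2/2}\,\mathbb Ee^{t\xi_i}=e^{-t^2g(t)/2}$. There are finitely many brackets, and $|n_j\lambda_j^2-L^2v_j|\le\lambda_j^2$. The first claim follows from $p_{k,j}\le p_{k,j}/p_{k,j'}$, with $A$ absorbing the prior weights and the rounding.

Finally, each coordinate of $D_{s_k}(y_k)$ in $\mathcal B$ lies between $0$ and $\lambda_je^{t^2}\max_ie^{t\xi_i}/\sum_ie^{t\xi_i}$, which tends to zero. □

### A.7 Lower Bounds for Iteration

We condition on $X$ coming from component $0$, so that $z_0=m_0+\rho\sigma\langle Z,\mathbf f\rangle/L$. The weights are fixed first, with $q_0$ close to one. We then let $n\to\infty$, followed by $L\to\infty$. All statements below hold with probability tending to one in this limit.

By Lemma A.3, a component has posterior weight $o(1)$ whenever its value $E_k$ exceeds that of another component by a fixed margin. Write $H_k=\sum_{i<k}h_i$, so that $H_K=H$.

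*Proof of the lower bound in Theorem 4.5.* Take $\eta=0$, so that $g\equiv\kappa=1-\rho^2$. Set $P=1$, $\lambda_j=1$, and

$$m_0=0,\qquad m_{k+1}=H_k+1\quad(0\le k<K),\qquad v_j=(2H+1-2m_j)/\kappa .$$

The $m_j$ are distinct and at most $H$, so $v_j>0$. Up to a term independent of $j$, we have $E_k(j;z)=(m_j-z-1)^2$.

If $z_k=H_k+o(1)$, the posterior therefore concentrates on $j=k+1$, and (9) gives $z_{k+1}=H_{k+1}+o(1)$. By induction, $z_K=H+o(1)$. By (8), letting $q_0\to1$, the supremum of $\mathcal R_\Pi/\operatorname{Var}(Q)$ is at least $\kappa H^2/(2H+1)\ge\kappa H/3$. □

*Proof of Theorem 4.7.*

**Constants.** We have

$$\frac{\log\cosh x}{x^2}=\int_0^1r\,\frac{\tanh(rx)}{rx}\,dr,$$

which is strictly decreasing for $x>0$. Hence $g$ is strictly increasing, and $|g|\le B:=1+\eta^2$.

Choose $c_0\in(0,1/(7B))$ so small that $g(2)/(1+c_0g(2))>g(1)$. Then choose $\alpha\in(0,1/4)$ so small that

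$$\omega:=(1-2\alpha)^2\frac{c_0g(2)}{1+c_0g(2)}-4\alpha^2-c_0g(1)>0.$$

Set $\varepsilon=\alpha/4$, $c_1=2\varepsilon$ and $H_\ast=(\log10)/\varepsilon$. These depend only on $(\rho,\eta)$.

Put $m_j=e^{\varepsilon H_j}$ for $0\le j\le K$. Use the components $j=0,\dots,K-1$, with

$$v_j=c_0m_j^2,\qquad\lambda_j=s_j,\qquad P=\lceil4L^2/(\eta\sigma)^2\rceil .$$

**The trajectory follows the chain.** We claim that $z_k\ge(1-2\alpha)m_k$ for all $k\le K$. This holds for $k=0$. Suppose that it holds for some $k<K$.

Consider a component with $x:=m_j/m_k<1-\alpha$. Then $j<k$, and

$$\frac{\lambda_j}{s_k}=\prod_{j\le i<k}\frac1{1-h_i}\ge e^{H_k-H_j}=x^{-1/\varepsilon}\ge e^4>2 .$$

The difference $E_k(j;z)-E_k(k;z)$ increases with $z$. Evaluating it at $z=(1-2\alpha)m_k$ gives

$$E_k(j;z_k)-E_k(k;z_k)\ge m_k^2\big[(1-2\alpha-x)^2+c_0g(2)x^2-4\alpha^2-c_0g(1)\big]\ge\omega .$$

The last step uses $m_k\ge1$ and the identity $\min_x\{(p-x)^2+qx^2\}=p^2q/(1+q)$, valid for $q>-1$.

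These components therefore have total weight $o(1)$. Since all $m_j$ are positive, $\sum_jp_{k,j}m_j\ge(1-3\alpha/2)m_k$. By (9),

$$z_{k+1}\ge(1-2\alpha+h_k\alpha/2)\,m_k\ge(1-2\alpha)(1+2\varepsilon h_k)\,m_k\ge(1-2\alpha)\,m_{k+1}.$$

This proves the claim.

**Risk.** Since $e^{\varepsilon H}\ge10$, we have

$$z_K-m_0\ge\tfrac12e^{\varepsilon H}-1\ge0.4\,e^{\varepsilon H}\ge4 .$$

Together with (8), this gives

$$\frac{\mathcal R_\Pi}{\operatorname{Var}(Q)}\ge(1-o(1))\,\frac{0.16\,q_0}{\bar v}\,e^{2\varepsilon H}.$$

As $q_0\to1$, we have $\bar v\to c_0<1/7$. The right side therefore exceeds $e^{c_1H}$ for suitable $q_0,L,n$.

**Pixel AUROC.** At the first step, every component with $m_j\ge2$ satisfies

$$E_0(j;1)-E_0(0;1)\ge m_j^2(\tfrac14-c_0B)-c_0B\ge1-5c_0B>0 .$$

The background of the one-step output is thus $Lz\mathbf f$ with $1\le z\le2+o(1)$.

Since $L/\sqrt P=(\tfrac12-o(1))\eta\sigma$, every background residual has absolute value at most $(\tfrac12+o(1))\eta\sigma$ for one step. For $\Pi$, it has absolute value at least $(2-o(1))\eta\sigma$.

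For both methods, Lemma A.3 shows that the absolute residual is $\eta\sigma+o(1)$ on every block pixel, except possibly the $n_0$ pixels where $X$ is nonzero. These form a vanishing fraction as $n\to\infty$. The pixel AUROC therefore tends to $1$ for one step and to $0$ for $\Pi$. Taking $q_0>0.995$ completes the proof. □

### A.8 Proof of Proposition 5.1

Write $\nu_\sigma$ for the convolution of $\nu$ with $\mathcal N(0,\sigma^2\mathrm{Id})$. Verdú's identity states that, for laws with finite second moments,

$$\mathrm{KL}(\nu_\sigma\|\mu_\sigma)=\frac12\int_0^{\sigma^{-2}}\mathbb E_{Y\sim\nu_s}|D_s^\nu(Y)-D^\mu_s(Y)|^2\,d\gamma,\qquad s=\gamma^{-1/2}.$$

It also follows by integrating Lemma A.1 for the priors $\nu$ and $\mu$, with $X\sim\nu$, and subtracting.

Let $\nu=\operatorname{law}(X+a)$ and $V_s=\mathbb E[a\mid X,Y_s]$. Joint convexity of relative entropy gives

$$\mathrm{KL}(\nu_\sigma\|Q_\sigma)\le\mathbb E\,\mathrm{KL}\big(\operatorname{law}(a+\sigma Z\mid X)\,\|\operatorname{law}(\sigma Z)\big).$$

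Apply the identity to both sides, using the point mass at zero as $\mu$ on the right. This yields

$$\int_0^{\sigma^{-2}}\mathbb E|D^\nu_s(Y_s)-D_s(Y_s)|^2d\gamma\le\int_0^{\sigma^{-2}}\mathbb E|V_s|^2d\gamma .$$

The excess risk in the proposition equals $\mathbb E|D_s(Y_s)-\mathbb E[X\mid Y_s]|^2$. Also $D_s^\nu(Y_s)=\mathbb E[X\mid Y_s]+\mathbb E[V_s\mid Y_s]$. The integral of the excess risk is therefore at most $4\int_0^{\sigma^{-2}}\mathbb E|V_s|^2d\gamma$.

Finally, Definition 4.1 with $V=V_s$ gives

$$\mathbb E|V_s|^2\le\mathcal C_\delta(a\mid X)+2\delta^2I(a;Y_s\mid X)\le\mathcal C_\delta(a\mid X)+\delta^2\gamma\,\mathbb E|a|^2 .$$

Averaging over $\gamma\in(0,\sigma^{-2}]$ proves the claim. □
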